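# LOCAL SOLUTIONS OF THE THREE CUBIC SPHERICAL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For a symmetric tensor of order three, the cubic one-spherical, two-spherical and three-spherical optimization problems share their optimal value. In this paper, we study how much of this equivalence survives for local solutions. We first show that, for almost every symmetric tensor, the local solutions of the third problem correspond exactly to the common local solutions of the first two. Their numbers up to signs therefore satisfy $1\le N_3\le\min\{N_1,N_2\}$. Then we show that there is no other relation: every such triple occurs on an open set of tensors, in a dimension logarithmic in $\max\{N_1,N_2\}$, and this order is optimal. In particular, either of the first two problems can have exponentially many local solutions while the other two have only the global one. Finally, we give tensors for which the three-spherical gradient flow reaches the optimum from almost every starting point, whereas the one-spherical flow does so with exponentially small probability.

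## 1. INTRODUCTION

Let $n\ge2$ and let $\mathcal A=(a_{ijk})$ be a real symmetric $n\times n\times n$ tensor. Write $\mathcal Axyz=\sum a_{ijk}x_iy_jz_k$, and denote the partial contractions by $\mathcal Axy$ (a vector) and $\mathcal Ax$ (a symmetric matrix). The one-spherical problem for $\mathcal A$ is

$$\max\ f(x):=\mathcal Ax^3\quad\text{s.t.}\quad\|x\|=1.\tag{1.1}$$

Freeing one argument gives the two-spherical problem

$$\max\ g(x,z):=\mathcal Ax^2z\quad\text{s.t.}\quad\|x\|=\|z\|=1,\tag{1.2}$$

and freeing another gives the three-spherical problem

$$\max\ h(x,y,z):=\mathcal Axyz\quad\text{s.t.}\quad\|x\|=\|y\|=\|z\|=1.\tag{1.3}$$

Replacing $\mathcal A$ by $-\mathcal A$ gives the minimization problems of Zhang, Qi and Ye [13]. Let $N_1,N_2,N_3$ be the numbers of local maximizers of (1.1), (1.2), (1.3). In these counts $(x,z)$ is identified with $(-x,z)$, and triples are identified if they differ by two sign changes.

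It is proved in [13, Section 2] that the three optimal values agree. This is a case of a theorem of Banach [3]; see also [5, 6]. The equality suggests solving (1.1) through (1.3), for which alternating methods are available [5, 7, 13]. Such methods are local, so it matters whether the local solutions of the problems are related too.

Global solutions are well understood. Friedland [6] studied the nonsymmetric ones, and Friedland and Ottaviani [8] proved that the best rank-one approximation of almost every symmetric tensor is unique and symmetric. Critical points are counted in [4, 8]. For (1.1) alone, second-order conditions appear in [9], the local optima of random forms are counted in [1], and forms with a benign landscape are studied in [10]. We know of no earlier description of the possible triples $(N_1,N_2,N_3)$.

**Contributions.** First, we show in Section 2 that $1\le N_3\le\min\{N_1,N_2\}$ for almost every $\mathcal A$.

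Our main result is the converse. Let $L(n)$ be the largest number of nondegenerate local maximizers that a cubic form in $n$ variables can have on the sphere. This number grows exponentially. For $n\ge5$, every triple satisfying the inequality above and $\max\{N_1,N_2\}\le L(n-3)+1$ occurs on an open set of tensors of dimension $n$. Thus, even when (1.2) and (1.3) have no spurious local solutions, (1.1) can have as many as any cubic form in three fewer variables has nondegenerate local maximizers. The tools are developed in Section 3 and the theorem is proved in Section 4.

Last, in Section 5, we show that the local maximizers of (1.1) that are absent from (1.3) can have values near any prescribed fraction of the optimum. The same examples separate the two gradient flows.

## 2. Relationships of the local maximizers

Which local maximizers of (1.1) and (1.2) remain local maximizers of (1.3)? To answer this, we need some terminology.

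**Definition 2.1.** A *second-order point* of a smooth function on a manifold is a critical point with negative semidefinite Hessian. The function is *tame* if its Hessian is negative definite at every second-order point.

On a compact manifold, a tame function has finitely many second-order points, and they are exactly its local maximizers.

As in [13, Theorem 2.3], eliminating $z$ from (1.2) leads to the quartic form
$$F(x):=\|\mathcal Ax^2\|^2.$$
Let $X_1(\mathcal A)$ and $X_2(\mathcal A)$ be the sets of local maximizers of $f$ and $F$ on the unit sphere. Note that $X_2=-X_2$.

We compute Hessians in the charts $u\mapsto(x+u)/\|x+u\|$, $u\perp x$. The critical points of $g$ are given by $\mathcal Ax^2=\lambda z$ and $\mathcal Axz=\lambda x$, where $\lambda=g(x,z)$. The quadratic term of $g$ at such a point, for $u\perp x$ and $w\perp z$, is
$$\mathcal Azu^2+2\mathcal Axuw-\lambda\|u\|^2-\tfrac\lambda2\|w\|^2.$$
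Suppose $\lambda>0$. Since $\mathcal Axu\perp z$, the maximum of this term over $w$ is $H(u)/\lambda$, where

$$H(u)=2\|\mathcal Axu\|^2+\lambda\mathcal Azu^2-\lambda^2\|u\|^2.\tag{2.1}$$

The quadratic term of $F$ at $x$ is $2H(u)$. Hence, wherever $F>0$, the map $x\mapsto(x,\mathcal Ax^2/\|\mathcal Ax^2\|)$ is a bijection between the second-order points of $F$ and those of $g$, and it preserves nondegeneracy.

Now let $x$ be critical for $f$, so that $\mathcal Ax^2=\lambda x$ with $\lambda=f(x)$. Then $x$ is critical for $F$, and $(x,x,x)$ is critical for $h$. Let $M$ be the restriction of $\mathcal Ax$ to $x^\perp$. The quadratic terms are

$$\begin{aligned}
f:&\quad \tfrac32u^\top(2M-\lambda I)u,\\
F:&\quad 2u^\top(2M-\lambda I)(M+\lambda I)u,\\
h:&\quad \tfrac32u^\top(2M-\lambda I)u-\tfrac12\sum_{i=1}^3d_i^\top(M+\lambda I)d_i.
\end{aligned}\tag{2.2}$$

In the last line, the three displacements are written as $u+d_i$ with $d_1+d_2+d_3=0$. The third form is negative definite exactly when the first two are, that is, when

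$$-\lambda I\prec M\prec\tfrac\lambda2I.\tag{2.3}$$

This condition forces $\lambda>0$.

**Definition 2.2.** The tensor $\mathcal A$ is *generic* if the following hold:

1. $\lambda\det(2M-\lambda I)\det(M+\lambda I)\ne0$ at every critical point of $f$.
2. Every critical point of $g$ with $z\ne\pm x$ is nondegenerate.
3. Every critical point of $h$ with pairwise nonparallel $x,y,z$ is nondegenerate.

**Lemma 2.1.** *Almost every symmetric tensor is generic.*

*Proof.* For a fixed unit vector $x$, the tensors with $\mathcal Ax^2\in\mathbb Rx$ form a subspace of codimension $n-1$, on which $\lambda$ and $M$ are unconstrained. Failure of condition 1 at $x$ therefore has codimension $n$. As $x$ ranges over the sphere, these tensors sweep out a semialgebraic set of codimension at least one.

Let $\ell_x$ be the linear form with coefficient vector $x$. The functions $g$ and $h$ are arbitrary linear functionals composed with the maps $(x,z)\mapsto\ell_x^2\ell_z$ and $(x,y,z)\mapsto\ell_x\ell_y\ell_z$. These maps are immersions on the open sets in conditions 2 and 3. Indeed, if
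$$\ell_u\ell_y\ell_z+\ell_x\ell_v\ell_z+\ell_x\ell_y\ell_w=0,$$
then $\ell_x$ divides $\ell_u$, so $u\perp x$ gives $u=0$. Likewise $v=w=0$. The equation $2\ell_u\ell_z+\ell_x\ell_w=0$ is treated in the same way. By Sard's theorem, almost every linear functional is a Morse function on an immersed manifold. $\square$

The reflection used in the next proof is the one underlying [13, Lemma 2.2].

**Theorem 2.1.** *Suppose that $\mathcal A$ is generic. Then $f,F,g,h$ are tame. Up to signs, the local maximizers of (1.3) are the points $(x,x,x)$ with $x\in X_1\cap X_2$. Moreover,*

$$N_1=|X_1|,\qquad N_2=\tfrac12|X_2|,\qquad N_3=|X_1\cap X_2|,\tag{2.4}$$

*and*

$$1\le N_3\le\min\{N_1,N_2\}.\tag{2.5}$$

*Proof.* Condition 1 excludes $\mathcal Ax^2=0$, so $F>0$ on the sphere. Conditions 1 and 2, together with (2.1) and (2.2), show that $f,F,g$ are tame and that $N_2=|X_2|/2$.

Let $(x,y,z)$ be a second-order point of $h$ with value $\lambda$. The symmetric matrix $\mathcal Az$ sends $x$ to $\lambda y$ and $y$ to $\lambda x$. The second-order condition with $z$ fixed reads
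$$\mathcal Azuv\le\tfrac\lambda2(\|u\|^2+\|v\|^2)\qquad(u\perp x,\ v\perp y).$$
Hence $\mathcal Az$ has operator norm $\lambda$, and $\lambda>0$ because $F(z)>0$.

If $x\ne\pm y$, then $\mathcal Az$ acts on $\operatorname{span}\{x,y\}$ as $\lambda R$, where $R$ is a reflection. Thus $h(x',Rx',z)=\lambda$ for all unit $x'$ in this plane. The semidefinite Hessian vanishes on the tangent to this curve, so it is singular. By condition 3, two of $x,y,z$ must be parallel. After a permutation and sign changes, we may assume $y=x$.

Suppose that $z\ne\pm x$. Then $(x,z)$ is a second-order point of $g$, and $\mathcal Ax$ acts on $\operatorname{span}\{x,z\}$ as $\lambda$ times a reflection. For a unit vector $u\perp x$ in this plane, we have $\|\mathcal Axu\|=\lambda$ and $\mathcal Azu^2\ge-\lambda$. So $H(u)\ge0$, contradicting the tameness of $g$.

Every second-order point of $h$ is therefore of the form $(x,x,x)$ up to signs. By (2.2) and condition 1, $h$ is tame and its local maximizers are as stated. By (2.3), $f>0$ on $X_1\cap X_2$, so this set contains no antipodal pair. This gives (2.4) and the upper bound in (2.5). The lower bound holds because $h$ attains its maximum. $\square$

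*Remark.* Without genericity, the curve in the proof still shows that every *strict* local maximizer of (1.3) has the form $(x,x,x)$ up to signs. Here $\lambda=0$ is impossible, since it would give $\mathcal Az=0$.

## 3. Adding one variable

In this section, we describe two ways of adding a variable while keeping track of all local maximizers. We call a tensor *tame* if its functions $f$ and $F$ are tame.

We use two standard facts about $C^2$ convergence of functions. Limits of second-order points are second-order points. Near a nondegenerate critical point of the limit there is eventually exactly one critical point, and it has the same Hessian signature. In particular, tameness and the number of local maximizers persist under small perturbations on a compact manifold.

**Lemma 3.1.** *Let $\mathcal A$ be tame. Arbitrarily near $\mathcal A$ there is a nonempty open set of tensors on which $f,g,h$ are tame and $(N_1,N_2,N_3)$ is given by (2.4), evaluated with $X_1(\mathcal A)$ and $X_2(\mathcal A)$.*

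*Proof.* Small perturbations preserve $|X_1|$ and $|X_2|$, and distinct maximizers stay distinct. If $x\in X_1\cap X_2$, the perturbed maximizer of $f$ is a critical point of the perturbed $F$ near $x$. It is therefore the perturbed maximizer of $F$. So $|X_1\cap X_2|$ is also preserved. Perturb $\mathcal A$ to a generic tensor, apply Theorem 2.1, and take a small neighborhood of that tensor. $\square$

The following is a standard two-scale perturbation argument.

**Lemma 3.2.** *On a product of two manifolds, let*
$$\Phi_\varepsilon(p,q)=\varphi(p)+\varepsilon\psi(p,q,\varepsilon),$$
*with $\varphi,\psi$ smooth. Call $(p,q)$ a label if $p$ is a second-order point of $\varphi$ and $q$ is a second-order point of $\psi(p,\cdot,0)$. Suppose that there are finitely many labels and that both Hessians are negative definite at each. Let $C$ be a compact set containing the labels in its interior.*

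*For small $\varepsilon>0$, each label has a fixed neighborhood containing exactly one critical point of $\Phi_\varepsilon$. This point is a nondegenerate local maximizer and tends to the label as $\varepsilon\to0$. There are no other second-order points in $C$.*

*Proof.* The critical equations are $\partial_p\varphi+\varepsilon\partial_p\psi=0$ and $\partial_q\psi=0$. At a label and $\varepsilon=0$, their Jacobian is block triangular and invertible, so the implicit function theorem applies. The Hessian is congruent to
$$\begin{pmatrix}\partial_p^2\varphi+\varepsilon\partial_p^2\psi&\sqrt\varepsilon\,\partial_p\partial_q\psi\\ \sqrt\varepsilon\,\partial_q\partial_p\psi&\partial_q^2\psi\end{pmatrix}.$$
Letting $\varepsilon\to0$ shows that the points just found are nondegenerate maximizers. It also shows that every limit of second-order points in $C$ is a label. $\square$

We will apply this lemma to $f$ and $F$ in the same coordinates. Since critical points of $f$ are critical for $F$, *a maximizer of $f$ and a maximizer of $F$ coincide exactly when they have the same label.*

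The first construction turns the local maximizers of a cubic form into common ones.

**Lemma 3.3.** *Let $m\ge2$, and let the cubic form $\mathcal Dw^3$ be tame on the unit sphere of $\mathbb R^m$, with local maximizers $w_1,\dots,w_k$. Define $\mathcal B$ on $\mathbb R\times\mathbb R^m$ by*
$$\mathcal B(x_0,u)^3=\frac{x_0^3+3x_0\|u\|^2}{\sqrt2}+\delta\,\mathcal Du^3.$$
*For small $\delta>0$, the tensor $\mathcal B$ is tame, and with $e_0=(1,0)$,*
$$X_1(\mathcal B)=\{-e_0,v_1,\dots,v_k\},\qquad X_2(\mathcal B)=\{\pm v_1,\dots,\pm v_k\}.$$
*As $\delta\to0$, we have $v_i\to\bar v_i:=(1,w_i)/\sqrt2$ and $\mathcal Bv_i^3\to1$.*

*Proof.* Put $u=\sqrt{1-x_0^2}\,w$ with $\|w\|=1$. Then
$$\begin{aligned}
f&=(3x_0-2x_0^3)/\sqrt2+\delta(1-x_0^2)^{3/2}\mathcal Dw^3,\\
F&=\tfrac12+2x_0^2(1-x_0^2)+2\sqrt2\,\delta x_0(1-x_0^2)^{3/2}\mathcal Dw^3+O(\delta^2).
\end{aligned}$$
The poles $\pm e_0$ are nondegenerate critical points for all $\delta$. Both are local minimizers of $F$, and only $-e_0$ is a local maximizer of $f$. Away from the poles, the second-order points for $\delta=0$ are given by $x_0=1/\sqrt2$ for $f$, and by $x_0=\pm1/\sqrt2$ for $F$. Lemma 3.2 applies, with labels $(1/\sqrt2,w_i)$ for $f$ and $\pm(1/\sqrt2,w_i)$ for $F$. $\square$

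The second construction uses a quadratic form to decide which maximizers survive. For a tame tensor $\mathcal B$ and a symmetric bilinear form $Q$, set

$$\begin{aligned}
\Delta_1(v)&=(\mathcal Bv^3)^2-4Q(v,v),&&v\in X_1(\mathcal B),\\
\Delta_2(v)&=4\big(\|\mathcal Bv^2\|^2-Q(v,v)\big)^3-27\,Q(v,\mathcal Bv^2)^2,&&v\in X_2(\mathcal B).
\end{aligned}$$

These are the discriminants of the polynomials

$$\tau^2-(\mathcal Bv^3)\tau+Q(v,v),\tag{3.1}$$

$$\tau^3+\big(Q(v,v)-\|\mathcal Bv^2\|^2\big)\tau+Q(v,\mathcal Bv^2).\tag{3.2}$$

**Lemma 3.4.** *Let $\mathcal B$ be tame, and suppose that none of these discriminants is zero. Define $\mathcal A$ by*
$$\mathcal A(v,t)^3=\mathcal Bv^3+\frac{3t}{K}Q(v,v)+Kt^3,$$
*and let $e=(0,1)$. For large $K$, the tensor $\mathcal A$ is tame and the following hold.*

*(a) $X_1(\mathcal A)$ consists of $e$ and one point for each $v\in X_1(\mathcal B)$ with $\Delta_1(v)>0$. Its label is $(v,\tau)$, where $\tau$ is the smaller root of (3.1).*

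*(b) $X_2(\mathcal A)$ consists of $\pm e$ and one point for each $v\in X_2(\mathcal B)$ with $\Delta_2(v)>0$. Its label is $(v,\tau)$, where $\tau$ is the middle root of (3.2).*

*(c) Let $x$ have label $(v,\tau)$. After their last coordinates are multiplied by $K$, the vectors $x$ and $\mathcal Ax^2$ tend to $(v,\tau)$ and $(\mathcal Bv^2,\tau^2+Q(v,v))$ as $K\to\infty$.*

*Proof.* We have

$$\mathcal A(v,t)^2=\Big(\mathcal Bv^2+\frac{2t}{K}Qv,\ Kt^2+\frac{Q(v,v)}K\Big).\tag{3.3}$$

Thus $\pm e$ are critical, and $f/K\to t^3$ and $F/K^2\to t^4$ in $C^2$ on the sphere. It follows that $e$ is a nondegenerate maximizer of $f$, that $\pm e$ are nondegenerate maximizers of $F$, and that all other second-order points have $|t|\le1/2$ for large $K$.

On this band write $x=(\sqrt{1-t^2}\,v,t)$ with $\|v\|=1$. Uniformly in $v$,
$$\partial_tf=3Kt^2+O(|t|+K^{-1}),\qquad\partial_tF=4K^2t^3+O(|t|+K^{-1}).$$
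So $\tau=Kt$ is bounded at all critical points in the band, independently of $K$.

With $\varepsilon=K^{-2}$, both functions are smooth in $(v,\tau,\varepsilon)$, and
$$\begin{aligned}
f&=\mathcal Bv^3+\varepsilon\big[\tau^3-\tfrac32(\mathcal Bv^3)\tau^2+3Q(v,v)\tau\big]+O(\varepsilon^2),\\
F&=\|\mathcal Bv^2\|^2+\varepsilon\big[(\tau^2+Q(v,v))^2-2\|\mathcal Bv^2\|^2\tau^2+4Q(v,\mathcal Bv^2)\tau\big]+O(\varepsilon^2).
\end{aligned}$$
The $\tau$-derivatives of the brackets are three times (3.1) and four times (3.2). If the discriminant is negative, the bracket has no second-order point. If it is positive, the bracket has exactly one, which is nondegenerate and lies at the stated root. Lemma 3.2 gives tameness, (a) and (b), and (3.3) gives (c). $\square$

**Corollary 3.1.** *In Lemma 3.4, let $v\in X_1(\mathcal B)\cap X_2(\mathcal B)$, $\lambda=\mathcal Bv^3$ and $\theta=Q(v,v)/\lambda^2$. The discriminants at $v$ are nonzero exactly when $\theta\notin\{-2,1/4\}$, and there are three cases.*

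- *If $\theta>1/4$, then $v$ yields no maximizer of either function.*
- *If $-2<\theta<1/4$, then $v$ yields one common maximizer.*
- *If $\theta<-2$, then $v$ yields distinct maximizers of $f$ and $F$, the latter with label $(v,-\lambda)$.*

*Proof.* Here $\lambda>0$ by (2.3), and (3.2) factors as $(\tau+\lambda)(\tau^2-\lambda\tau+\theta\lambda^2)$. For $\theta<1/4$, the quadratic factor has roots $\lambda(1\pm\sqrt{1-4\theta})/2$. The larger is positive, and the smaller exceeds $-\lambda$ exactly when $\theta>-2$. $\square$

## 4. Realization of the triples $(N_1,N_2,N_3)$

We first record the size of $L(n)$. A general symmetric tensor of order three has $2^n-1$ complex eigenlines [4], and each line carries at most one strict local maximizer. Nondegenerate maximizers persist under perturbation, so $L(n)\le2^n-1$ and $L(n)$ is attained by a generic tensor.

For the form $\sum J_{ijk}x_ix_jx_k$ with independent standard Gaussian coefficients, Auffinger, Ben Arous and Černý [1] proved that the expected number of local maximizers on the sphere is
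$$\exp\Big(\big(\tfrac12\ln2-\tfrac13\big)n+o(n)\Big).$$
These maximizers are almost surely nondegenerate by Lemma 2.1. Hence

$$e^{0.0132\,n}\le L(n)\le2^n-1\qquad\text{for large }n.\tag{4.1}$$

We can now show that (2.5) cannot be improved.

**Theorem 4.1.** *Let $n\ge5$, and let $\nu_1,\nu_2,\nu_3$ be integers with*
$$1\le\nu_3\le\min\{\nu_1,\nu_2\},\qquad\max\{\nu_1,\nu_2\}\le L(n-3)+1.$$
*There is a nonempty open set of symmetric $n\times n\times n$ tensors on which $(N_1,N_2,N_3)=(\nu_1,\nu_2,\nu_3)$. On this set, every second-order point of each of the three problems is a nondegenerate local maximizer.*

*Proof.* By Lemma 3.1, it suffices to construct one tame tensor with the required counts in (2.4). Put
$$k=L(n-3),\qquad a=\nu_1-\nu_3,\qquad b=\nu_2-\nu_3,\qquad c=\max\{\nu_3-2,0\}.$$
Then $c+\max\{a,b\}\le k$. We add three variables. The first makes $k$ maximizers common, the second splits all but $c$ of them, and the third removes the unwanted ones. Quadratic forms are identified with their symmetric bilinear forms.

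*Step 1.* Take a tame cubic form in $n-3$ variables with $k$ local maximizers, and let $\mathcal B$ be given by Lemma 3.3. The linear form $\omega=\sqrt2\,x_0$ equals $1$ at each $\bar v_i$. These are distinct points of an affine hyperplane, so there is a linear form $s$ whose values $s_i=s(\bar v_i)$ are distinct, nonzero and in $(-1,1)$, with exactly $c$ of them negative.

Choose $\alpha,\beta>0$, different from all $s_i$, such that exactly $a$ of the $s_i$ lie in $(0,\alpha)$ and exactly $b$ lie in $(0,\beta)$.

*Step 2.* Apply Lemma 3.4 to $\mathcal B$ with
$$Q_1=-2\omega^2-s\omega+R_1(x_0^2-\|u\|^2),$$
where $R_1$ is fixed so large that $\Delta_1(-e_0)<0$. Call the result $\mathcal B'$, its parameter $K_1$, its new variable $t$, and its pole $e'$.

The last term of $Q_1$ vanishes at $\bar v_i$, so the number $\theta$ at $v_i$ tends to $-2-s_i$ as $\delta\to0$. For small $\delta$, the hypothesis of Lemma 3.4 therefore holds. By Corollary 3.1, the maximizers for $\mathcal B'$ are the following, up to sign in the case of $F$:

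- the common maximizer $e'$, with $\mathcal B'(e')^3=K_1$;
- a common maximizer $p_i$ for each $s_i<0$;
- a maximizer $p_i$ of $f$ only, and a maximizer $q_i$ of $F$ only, for each $s_i>0$.

Introduce the linear form $\rho=K_1t+\omega$, and let
$$\rho_i=\tfrac12\big(3-\sqrt{9+4s_i}\big).$$
Then $\rho_i$ and $s_i$ have opposite signs, and

$$\rho_i^2=s_i+3\rho_i.\tag{4.2}$$

Let $K_1\to\infty$ and then $\delta\to0$. By Lemma 3.4(c), we have $\mathcal B'p_i^3\to1$ and $\|\mathcal B'q_i^2\|\to1$, and the values of $(\omega,s,\rho)$ converge as follows:

$$p_i:\ (1,s_i,\rho_i),\qquad q_i:\ (1,s_i,0),\qquad\mathcal B'q_i^2:\ (1,s_i,-s_i).\tag{4.3}$$

For the last entry, note that $\tau^2+Q_1(v_i,v_i)\to1-2-s_i$.

*Step 3.* We apply Lemma 3.4 to $\mathcal B'$ with a quadratic form $Q_2$ in $\omega,s,\rho$ whose coefficients do not depend on $\delta$ or $K_1$. At $e'$ we have $(\omega,s,\rho)=(0,0,K_1)$, so $\theta$ there is exactly the coefficient of $\rho^2$ in $Q_2$. At the other points, we check strict inequalities at the limits (4.3). They remain valid when $\delta$ is small and $K_1$ is then large. The parameter of this last application of Lemma 3.4 is chosen afterwards.

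Case 1. Suppose $\nu_3=1$. Then all $s_i>0$ and all $\rho_i<0$. Let
$$P=\omega(s-\beta\omega)-\Lambda\rho(s-\alpha\omega)+\rho^2.$$
At the limits,
$$P(p_i,p_i)=s_i-\beta+\rho_i^2+\Lambda|\rho_i|(s_i-\alpha),\qquad P(q_i,q_i)=s_i-\beta.$$
Fix $\Lambda$ so large that $P(p_i,p_i)$ has the sign of $s_i-\alpha$ for all $i$. Take $Q_2=R_2P$ with $R_2>1/4$ large. Comparing leading powers of $R_2$ shows that $\Delta_1(p_i)$ has the sign of $\alpha-s_i$, and that $\Delta_2(q_i)$ has the sign of $\beta-s_i$.

Thus exactly $a$ of the $p_i$ and $b$ of the $q_i$ survive. The point $e'$ disappears, since $\theta=R_2$ there. The new pole is the only common maximizer, and the counts are $(1+a,1+b,1)$.

Case 2. Suppose $\nu_3\ge2$. We must now keep the common maximizers, so we work near the threshold $\theta=1/4$. Let
$$P=\omega(s-\beta\omega)+\Lambda(s^2+3s\rho-\alpha\rho^2).$$
By (4.2) and (4.3), at the limits,
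$$\begin{aligned}
P(p_i,p_i)&=s_i-\beta+\Lambda\rho_i^2(s_i-\alpha),\\
P(q_i,q_i)&=s_i-\beta+\Lambda s_i^2,\\
P(q_i,\mathcal B'q_i^2)&=s_i-\beta-\tfrac12\Lambda s_i^2.
\end{aligned}$$
Again fix $\Lambda$ so large that $P(p_i,p_i)$ has the sign of $s_i-\alpha$. Take $Q_2=\frac14\omega^2+\eta P$ with $\eta>0$ small. Then
$$\Delta_1(p_i)=-4\eta P(p_i,p_i),$$
so $p_i$ survives exactly when $s_i<\alpha$. The $c$ common points among them stay common, since their $\theta$ is slightly below $1/4$.

At $q_i$, the terms in $\Lambda$ cancel to first order:
$$\begin{aligned}
\Delta_2(q_i)&=4\big(\tfrac34-\eta P(q_i,q_i)\big)^3-27\big(\tfrac14+\eta P(q_i,\mathcal B'q_i^2)\big)^2\\
&=-\tfrac{27}4\eta\big(P(q_i,q_i)+2P(q_i,\mathcal B'q_i^2)\big)+O(\eta^2)\\
&=\tfrac{81}4\eta(\beta-s_i)+O(\eta^2).
\end{aligned}$$
So exactly $b$ of the $q_i$ survive. At $e'$ we have $\theta=-\eta\Lambda\alpha\in(-2,1/4)$, so it yields a common maximizer. Including the new pole, the counts are $(c+2+a,\ c+2+b,\ c+2)$.

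In both cases the counts equal $(\nu_1,\nu_2,\nu_3)$. $\square$

**Corollary 4.1.** *(a) For $n\ge5$, the largest value of $N_1$ among generic tensors with $N_2=N_3=1$ lies between $L(n-3)+1$ and $L(n)$.*

*(b) For large $n$, there is a nonempty open set of tensors with $N_1\ge1.013^n$ and $N_2=N_3=1$. There is another with $N_2\ge1.013^n$ and $N_1=N_3=1$.*

*(c) For a triple satisfying (2.5) with largest entry $N\ge2$, the least dimension in which a generic tensor realizes it is $\Theta(\log N)$.*

*Proof.* Everything except the lower bound in (c) follows from Theorem 4.1 and (4.1), since $\ln1.013<0.0132$. For a generic tensor, the points of $X_2$ give nonsingular solutions $(x,\mu)$ of $\nabla F(x)=\mu x$, $x^\top x=1$. Bézout's theorem gives $|X_2|\le2\cdot3^n$. Together with $N_1\le2^n-1$, this yields $N\le3^n$. $\square$

*Remark.* We do not determine the exponential growth rate of $L(n)$, nor whether fewer than three additional variables suffice in Theorem 4.1.

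## 5. Values and basins of the local maximizers of (1.1)

One might still hope that nearly optimal local maximizers of (1.1) persist in (1.3), or that the extra ones are rarely met. The following theorem rules out both. Its starting point deforms the binary cubic $t^3-3tv^2$, whose nonsymmetric global solutions are known from [6]. We write $f^*$ for the common optimal value.

**Theorem 5.1.** *For every $r\in(0,1)$ there is $\gamma>0$ such that, for all $n\ge3$ and $0<\sigma<1-r$, the following hold on a nonempty open set of symmetric $n\times n\times n$ tensors.*

*(a) Every second-order point of (1.3) is a global maximizer. The gradient ascent flow of (1.3) converges to a global maximizer from almost every starting point.*

*(b) Problem (1.1) has at least $L(n-1)$ nondegenerate local maximizers with $|f/f^*-r|<\sigma$.*

*(c) There is a centrally symmetric subset of the sphere, of normalized measure at least $1-2e^{-\gamma n}$, from which no continuous path with $f$ nondecreasing reaches the value $(r+\sigma)f^*$.*

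*Proof.* For $\kappa\in(0,1)$ put $t_0=\sqrt{\kappa/(1+3\kappa)}$. The quantity $2\kappa t_0$ increases from $0$ to $1$, so we may choose $\kappa$ with $2\kappa t_0=r$. Define $\mathcal A_0$ on $\mathbb R^{n-1}\times\mathbb R$ by
$$\mathcal A_0(v,t)^3=t^3-3\kappa t\|v\|^2.$$
On the sphere, its functions are

$$f_0=(1+3\kappa)t^3-3\kappa t,\qquad F_0=\kappa^2-2\kappa(1-\kappa)t^2+(1-\kappa)(1+3\kappa)t^4.\tag{5.1}$$

The second-order points of $f_0$ are the nondegenerate maximizer $t=1$, of value $1$, and the points with $t=-t_0$, of value $r$. At $t=-t_0$ we have $\partial_t^2F_0=8\kappa(1-\kappa)>0$. Hence $t=1$ is the only common second-order point of $f_0$ and $F_0$.

Let $\mathcal Dv^3$ be a tame form with $L(n-1)$ local maximizers, and add $\delta\mathcal Dv^3$ with $\delta>0$ small. Lemma 3.2 gives $L(n-1)$ nondegenerate local maximizers near $t=-t_0$. Perturb further to a generic tensor $\mathcal A$ that retains them. We take $\mathcal A$ sufficiently close to $\mathcal A_0$ and work in a small neighborhood of $\mathcal A$. This proves (b).

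The set $X_1(\mathcal A)\cap X_2(\mathcal A)$ lies near $t=1$, where $f$ has only one critical point. By Theorem 2.1, $h$ is tame and $N_3=1$, and both properties persist near $\mathcal A$. So every second-order point of $h$ is a global maximizer.

Since $h$ is analytic on a compact manifold, each gradient trajectory converges to a critical point [12]. Any critical point that is not a second-order point is a fixed point of the time-one map with an eigenvalue greater than one. For a diffeomorphism, the initial points converging to such fixed points form a null set [11]. This proves (a).

Finally, $f_0\ge-11r/16$ on the band $|t|\le t_0/2$, while $f_0=-r$ at $t=t_0$. For tensors near $\mathcal A_0$, an ascent path starting in the band therefore never reaches $t=t_0$. Since $f_0\le r$ on $\{t\le t_0\}$, the path stays below $(r+\sigma)f^*$. By the standard estimate for spherical caps [2], the band has measure at least $1-2e^{-nt_0^2/8}$. This proves (c) with $\gamma=t_0^2/8$. $\square$

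**Example 5.1.** The mechanism is already visible for $n=2$. Let $f=t^3-3\kappa tv^2$ with $0<\kappa<1$. By (5.1), this tensor is tame. The set $X_1$ consists of the point with $t=1$ and the two points with $t=-t_0$, while $X_2$ consists of the four points with $t\in\{0,\pm1\}$. Nearby generic tensors therefore have $(N_1,N_2,N_3)=(3,2,1)$. As $\kappa\to1$, all the local maximum values tend to the optimal value.

## References

1. A. Auffinger, G. Ben Arous and J. Černý, *Random matrices and complexity of spin glasses.* Communications on Pure and Applied Mathematics, **66** (2013), 165–201.
2. K. Ball, *An elementary introduction to modern convex geometry.* In Flavors of Geometry, MSRI Publications, **31** (1997), 1–58.
3. S. Banach, *Über homogene Polynome in $(L^2)$.* Studia Mathematica, **7** (1938), 36–44.
4. D. Cartwright and B. Sturmfels, *The number of eigenvalues of a tensor.* Linear Algebra and its Applications, **438** (2013), 942–952.
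5. B. Chen, S. He, Z. Li and S. Zhang, *Maximum block improvement and polynomial optimization.* SIAM Journal on Optimization, **22** (2012), 87–107.
6. S. Friedland, *Best rank one approximation of real symmetric tensors can be chosen symmetric.* Frontiers of Mathematics in China, **8** (2013), 19–40.
7. S. Friedland, V. Mehrmann, R. Pajarola and S.K. Suter, *On best rank one approximation of tensors.* Numerical Linear Algebra with Applications, **20** (2013), 942–955.
8. S. Friedland and G. Ottaviani, *The number of singular vector tuples and uniqueness of best rank-one approximation of tensors.* Foundations of Computational Mathematics, **14** (2014), 1209–1242.
9. T.G. Kolda and J.R. Mayo, *Shifted power method for computing tensor eigenpairs.* SIAM Journal on Matrix Analysis and Applications, **32** (2011), 1095–1124.
10. J.B. Lasserre, *Benign cubic and quartic forms on the sphere.* Preprint, arXiv:2610.31403, 2026.
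11. J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan and B. Recht, *First-order methods almost always avoid strict saddle points.* Mathematical Programming, **176** (2019), 311–337.
12. S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique.* Seminari di Geometria 1982–1983, Università di Bologna (1984), 115–117.
13. X. Zhang, L. Qi and Y. Ye, *The cubic spherical optimization problems.* Mathematics of Computation, **81** (2012), 1513–1525.
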